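# Single-Facility Minmax Regret Maximal Covering with Lipschitz Linear Edge Demands Is $\Sigma_2^p$-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

The single-facility minmax regret maximal covering problem on a network is known to be polynomially solvable when the demand on each edge is an unknown linear function between given bounds. We show that this result does not extend to demand that varies gradually over the whole network, unless P = NP. If the realisations must also be continuous at the nodes and have bounded slope, the problem is $\Sigma_2^p$-complete, even on networks of treewidth at most 7. Under either requirement alone it remains polynomial.

The hardness holds for every class of Lipschitz realisations that contains the linear Lipschitz ones, and deciding whether the optimal regret is zero is coNP-hard for these classes. We also construct networks with $m$ edges on which the maximal regret has $2^{\Omega(m)}$ separate local minima and $2^{\Omega(m)}$ scenarios are needed to certify the optimal value. All constructions use exponentially large numbers, encoded in binary.

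## 1 Introduction

The maximal covering location problem of Church and ReVelle [9] asks for facilities that have as much demand as possible within a given radius. Berman, Kalcsics and Krass [6] studied it on networks whose demand is spread along the edges. Baldomero-Naranjo, Kalcsics and Rodríguez-Chía [3] made this demand uncertain and located one facility so as to minimise the maximal regret. They called the problem (MMR-EMCLP) and solved it in roughly $m^4$ time on a network with $m$ edges, for realisations that are constant or linear on each edge. The first question they leave open is the single-facility problem for other kinds of realisations.

Linear demand is motivated in [3] by gradual change, such as the growth in the number of clients towards a city centre. However, the model treats every edge independently. A worst-case realisation may jump from its lower to its upper bound at every junction, or climb through this whole range along a very short street. The usual way to exclude such behaviour is a Lipschitz condition, under which the intensities at two points differ by at most $L$ times their distance. This adds one number to the input. For linear realisations, the problem for a fixed scenario is still polynomial, and comparing two given locations is still a linear program.

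Many single-facility minmax regret problems with uncertain demand are polynomial. Examples are the median problem (Averbakh and Berman [2]) and ordered median problems, even with order constraints on the weights (Puerto, Rodríguez-Chía and Tamir [15]). Averbakh [1] obtained NP-hardness by making the edge lengths uncertain. Grüne and Wulf [11] proved $\Sigma_2^p$-completeness for many minmax regret problems whose nominal versions are already NP-hard. We know of no earlier $\Sigma_2^p$-completeness result for the minmax regret location of one facility on a network.

Our results show where the polynomial solvability in [3] ends:

- With linear Lipschitz realisations, (MMR-EMCLP) is $\Sigma_2^p$-complete. It is $\Sigma_2^p$-hard for every larger class of Lipschitz realisations (Theorem 3).
- For all these classes, the optimal value cannot be approximated within any factor in polynomial time, unless P = NP (Theorem 4).
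- Reducing the uncertainty to polynomially many scenarios, as the method of [3] does, is impossible for these classes. This needs no complexity assumption (Theorem 2).
- The linear problem is polynomial if either continuity or the slope bound is dropped, or if the network is a path or a cycle. Constant realisations are polynomial under arbitrary linear constraints between edges (Theorem 1).

These results limit extensions of [3]. They do not bound the running time of the two cases solved there. They also rely on numbers encoded in binary (see Observation 2).

Several ingredients come from earlier work. Zadeh [20] found flow problems with exponentially many breakpoints. Lemma 3 is a version, for node potentials, of the counting gadget of Disser and Skutella [10], and its proof uses the folding idea of Ben-Tal and Nemirovski [5] and Yarotsky [19]. Pardalos and Vavasis [14] and Matsui [12] showed that one nonconvex quadratic term can make a linear program NP-hard. Sugishita and Carvalho [18] proved NP-completeness of bilevel linear programming with one leader variable. Encoding truth values by residues modulo primes goes back to Stockmeyer and Meyer [17]. Our contribution is to obtain two quantifiers from one facility and its alternative, and to realise the resulting function by coverage alone.

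Section 2 defines the problem and Section 3 treats the polynomial cases. Section 4 contains the construction and the lower bounds, and Section 5 concludes. The Appendix states the external results that we use.

## 2 Definitions and Problem Description

Let $G=(V,E)$ be a connected undirected network with $m$ edges of positive lengths $\ell_e$. We also write $G$ for the set of all its points, and $d$ for the shortest-path distance. Given a radius $R>0$, a facility at $x\in G$ covers $C(x)=\{p\in G: d(x,p)\le R\}$. We are given non-negative bounds $lb\le ub$ that are linear on each edge. All data are rational and encoded in binary.

A *realisation*, or *scenario*, is an intensity $w$ with $lb\le w\le ub$. The demand covered from $x$ is
$$g(x,w)=\int_{C(x)}w .$$
We measure intensity per unit of length. In [3] it is measured per unit of relative position on the edge, which multiplies it by $\ell_e$ and does not affect which realisations are constant or linear.

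For a non-empty set $\mathcal W$ of scenarios, let
$$r(x;w)=\max_{y\in G}g(y,w)-g(x,w),\qquad r(x)=\sup_{w\in\mathcal W}r(x;w),\qquad r^*=\min_{x\in G}r(x).$$
Problem (MMR-EMCLP) asks for $r^*$ and a location attaining it. Its decision version asks whether $r^*\le\rho$ for a given rational $\rho$.

Given $L>0$, we consider three sets of scenarios:

- $W^{\rm lin}$ consists of those that are linear on each edge, where two edges may disagree at a common node. This is the linear case of [3].
- $W^{\rm Lip}$ consists of those with $|w(p)-w(q)|\le L\,d(p,q)$ for all $p,q\in G$.
- $W^{\rm LL}=W^{\rm lin}\cap W^{\rm Lip}$.

Thus $W^{\rm LL}$ consists of the linear scenarios that are continuous at the nodes and have slopes in $[-L,L]$. In terms of node values, it is the polytope defined by the bounds and by $|w(u)-w(v)|\le L\ell_e$ for $e=[u,v]\in E$.

We call $\mathcal W$ a *Lipschitz class* if $W^{\rm LL}\subseteq\mathcal W\subseteq W^{\rm Lip}$. Examples are the Lipschitz scenarios that are, on each edge, piecewise linear, monotone, or polynomial of degree at most a given positive integer.

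**Lemma 1.** *If $0\le w\le M$, then $|g(p,w)-g(q,w)|\le 4mM\,d(p,q)$. In particular, $r$ is continuous.*

**Proof.** Every point of $C(p)\setminus C(q)$ has distance from $q$ in $(R,R+d(p,q)]$. On each edge, $d(q,\cdot)$ has at most four linear pieces, each of slope $\pm1$. Hence $C(p)\setminus C(q)$ has length at most $4m\,d(p,q)$. The same holds with $p$ and $q$ exchanged. $\square$

### 2.1 Partition points

We use the partition of [6] (see also [3, Proposition 1]) in the following form.

**Lemma 2.** *In polynomial time one can compute a set $PP\supseteq V$ of $O(m^2)$ rational points with the following property. While $x$ moves between two consecutive points of $PP$, each set $C(x)\cap e$ consists, up to finitely many points, of at most three non-overlapping subedges whose ends are affine in $x$.*

**Proof.** A position on $e=[i,j]$ is covered exactly when it is at most $R-d(x,i)$, or at least $\ell_e-R+d(x,j)$, or, for $x\in e$, within $R$ of the position of $x$. As $x$ moves along an edge, these thresholds are piecewise affine with $O(1)$ pieces. We cut wherever one of them breaks or crosses $0$, $\ell_e$ or another one. $\square$

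The subedges between consecutive points of $PP$ are the *partition edges*. Identify a linear scenario with the vector of its values at the ends of the edges. Then $g(x,w)=\langle c(x),w\rangle$, where the coordinates of $c(x)$ are polynomials of degree at most two on each partition edge. For constant scenarios the same holds with affine coordinates.

## 3 The Polynomially Solvable Cases

We first show that several neighbours of the model $W^{\rm LL}$ are tractable. The use of edge directions in the proof follows Onn and Rothblum [13].

**Theorem 1.** *The single-facility (MMR-EMCLP) can be solved exactly in polynomial time in each of these cases:*

1. *$\mathcal W$ consists of the members of $W^{\rm lin}$ that are continuous at the nodes.*
2. *$\mathcal W$ consists of the members of $W^{\rm lin}$ with slopes in $[-L,L]$.*
3. *$\mathcal W=W^{\rm LL}$ and $G$ is a path or a cycle.*
4. *The scenarios are constant on each edge and form a polytope $\{w:Bw\le b\}$ given in the input.*

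**Proof.** In cases 1–3, $\mathcal W$ is a polytope, and we can list polynomially many vectors that include a direction of each of its edges.

- In case 1, $\mathcal W$ is a box in the node values.
- In case 2, it is a product of polygons whose sides are parallel to $(1,0)$, $(0,1)$ or $(1,1)$.
- In case 3, consider the slope constraints that are tight along an edge of the polytope. They split $V$ into connected components, and exactly one component contains no node fixed at a bound. The edge is parallel to the indicator vector of that component. A path or a cycle has $O(m^2)$ connected node sets.

A vertex maximises a linear function exactly when no incident edge improves it. So the set of vertices maximising $\langle c(y)-c(x),w\rangle$ depends only on the signs of the products of $c(y)-c(x)$ with the listed vectors. For each pair of partition edges, these products are polynomials of degree at most two in two variables. By Fact A.1 we can list their sign vectors. For each sign vector, linear programming gives a rational objective with those signs and a vertex that maximises it.

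We obtain a polynomial list $\mathcal S\subseteq\mathcal W$ with $r(x)=\max_{w\in\mathcal S}r(x;w)$ for all $x$. On a partition edge this is the upper envelope of known polynomials of degree at most two. Its minimum is attained at an end, at the vertex of a parabola or at a crossing, and these candidates can be enumerated.

In case 4, $g(\cdot,w)$ is affine on partition edges, so $y$ can be restricted to $PP$. By duality, $r(x)\le\rho$ holds exactly when every $y\in PP$ has a vector $\lambda_y\ge0$ with
$$B^{T}\lambda_y=c(y)-c(x),\qquad \langle b,\lambda_y\rangle\le\rho .$$
Minimising $\rho$ over a partition edge is therefore one linear program of polynomial size. $\square$

## 4 The Unknown Lipschitz Demand Case

Throughout this section $L=1$. We first represent certain oscillating functions $F(s,t)$ by linear programs over Lipschitz node values. We then build a network in which $s$ is the position of the facility and $t$ is the position of its worst-case alternative.

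### 4.1 Potential programs

A *potential program* consists of a graph on a node set $U$, with positive edge lengths $\ell_{uv}$. Each node $v$ has a compact interval $I_v$ and a *load*
$$\mu_v(s,t)=\alpha_v+\sigma_vs+\tau_vt,\qquad \sigma_v,\tau_v\in\{-1,0,1\}.$$
The feasible set $\Pi$ consists of the vectors $\pi$ with $\pi_v\in I_v$ at every node and $|\pi_u-\pi_v|\le\ell_{uv}$ on every edge. We require $\Pi\ne\emptyset$. The *value* of the program is
$$\Psi(s,t)=\max_{\pi\in\Pi}\sum_{v\in U}\mu_v(s,t)\,\pi_v .$$

Disjoint union adds values. Multiplying all lengths and intervals by a positive number multiplies the value by that number. Any affine function of $(s,t)$ can be added, using three isolated nodes with loads $1,s,t$ and one-point intervals.

For $P>0$, let $b_P$ be the $P$-periodic function with $b_P(z)=z(P-z)$ on $[0,P]$. Then $z^2+b_P(z)$ is the linear interpolant of $z^2$ at the multiples of $P$, so
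$$z^2+b_P(z)=P\max_{j\in\mathbb Z}\big((2j+1)z-Pj(j+1)\big). \tag{1}$$

**Lemma 3.** *Let $k\ge1$, $P>0$ and $z=\alpha+\sigma s+\tau t$ with $\sigma,\tau\in\{-1,0,1\}$. There is a potential program with $O(k)$ nodes and edges and treewidth at most 3 whose value is $z^2+b_P(z)$ whenever $|z|\le2^kP$. It can be computed in time polynomial in $k$ and the size of $P$ and $\alpha$.*

**Proof.** Take variables $p_i,q_i$ with $|p_i|,|q_i|\le2^i-\frac12$ for $0\le i\le k$. For $1\le i\le k$, impose
$$u-v\le2^{i-1}\quad\text{for }(u,v)\in\{(p_i,p_{i-1}),\ (q_i,p_{i-1}),\ (q_{i-1},p_i),\ (q_{i-1},q_i)\}. \tag{2}$$
Put $\xi_i=p_i-q_i$ and $H=\sum_{i=0}^{k-1}(2^i\xi_i+4^i)$. The constraints imply $|\xi_0|\le1$ and $|\xi_i|\le\xi_{i-1}+2^i$.

Let $T$ be the linear interpolant of $\xi^2$ at the odd integers. It is even, non-decreasing on $[0,\infty)$ and equal to $1$ on $[-1,1]$. Moreover, $T(\xi)-\xi^2$ has period 2. Hence
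$$T(\xi_i)\le T(\xi_{i-1}+2^i)=T(\xi_{i-1})+2^{i+1}\xi_{i-1}+4^i .$$
Summing over $i$ gives $H\ge(T(\xi_k)-1)/4$.

Equality is attainable for every odd $\xi_k$ with $|\xi_k|\le2^{k+1}-1$. Indeed, set $\xi_{i-1}=|\xi_i|-2^i$ and $p_i=-q_i=\xi_i/2$. Each $\xi_i$ is then odd with $|\xi_i|\le2^{i+1}-1$, and (2) holds.

The function $z\xi-P(T(\xi)-1)/4$ is linear between consecutive odd integers, and equals $(2j+1)z-Pj(j+1)$ at $\xi=2j+1$. For $|z|\le2^kP$, the maximum in (1) is attained with $-2^k\le j<2^k$. Therefore, over the feasible $p_i,q_i$,
$$\max\,(z\xi_k-PH)=\big(z^2+b_P(z)\big)/P. \tag{3}$$

It remains to make (2) two-sided. Rank the variables $0,\dots,2k+1$ in the order $p_0,\dots,p_k,q_k,\dots,q_0$. In every pair in (2), $u$ has the higher rank. Substitute $\pi_u=u+2^{k+1}\operatorname{rank}(u)$, shift the intervals accordingly, and join each pair by an edge of length
$$\ell_{uv}=2^{i-1}+2^{k+1}\big(\operatorname{rank}(u)-\operatorname{rank}(v)\big).$$
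Then $\pi_u-\pi_v\le\ell_{uv}$ is equivalent to (2). The opposite inequality is redundant, since the intervals force $\pi_v\le\pi_u$. The bags $\{p_{i-1},q_{i-1},p_i,q_i\}$ show that the treewidth is at most 3.

Give $p_k,q_k$ the loads $z,-z$, and give $p_i,q_i$ the loads $-2^iP,2^iP$ for $i<k$. The value is then (3) plus an affine function of $z$. Multiply by $P$ and cancel the affine part. $\square$

A *bump sum* is a function
$$F(s,t)=\omega_0+\sum_{j\ge1}\omega_j\,b_{P_j}(\alpha_j+\sigma_js+\tau_jt)$$
with finitely many terms, where $\omega_j>0$ and $\sigma_j,\tau_j\in\{-1,0,1\}$ for $j\ge1$, and $\sum_{j\ge1}\omega_j\sigma_j\tau_j=0$.

**Lemma 4.** *Given a bump sum $F$ and an integer $N\ge1$, one can compute in polynomial time a potential program of treewidth at most 3 and numbers $\gamma_X,\gamma_Y\ge0$ such that, on $[0,N]^2$,*
$$F=\max_{\pi\in\Pi}F_\pi,\qquad\text{where}\quad F_\pi(s,t)=\sum_v\mu_v(s,t)\pi_v-\gamma_Xs^2-\gamma_Yt^2 .$$
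*Moreover, $\sum_v\sigma_v=\sum_v\tau_v=0$, and some node $v_0$ has load zero.*

**Proof.** Apply Lemma 3 to each term, with the least $k\ge1$ such that $2^kP_j\ge|\alpha_j|+2N$, and add the programs with weights $\omega_j$. The value is
$$F-\omega_0+\sum_j\omega_j(\alpha_j+\sigma_js+\tau_jt)^2 .$$
The coefficient of $st$ vanishes. So this is $F+\gamma_Xs^2+\gamma_Yt^2$ plus an affine function, with $\gamma_X=\sum_j\omega_j\sigma_j^2$ and $\gamma_Y=\sum_j\omega_j\tau_j^2$. Cancel the affine function. For the last statement, add isolated nodes with interval $\{0\}$ and loads $\pm s$, $\pm t$ or $0$. $\square$

### 4.2 Construction of the network

Fix $F$, $N$ and the program of Lemma 4. Fix also $N_X,N_Y\in\{0,N\}$ and $\theta\in[\frac13,1]$. Let $D$ be the largest of $1$, $\gamma_X$, $\gamma_Y$, the lengths $\ell_{uv}$ and the absolute values of the ends of the intervals $I_v$. Put
$$\eta=\frac1{16|U|D^2},\quad \varepsilon=\eta D,\quad a=N+1+\max_v|\alpha_v|,\quad A=2a,\quad \kappa=16mA,\quad R=1000\kappa .$$
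Here $m$ is the number of edges of the network below, which does not depend on these constants. The network has four kinds of parts.

**Tracks.** There are an edge $X=[X^-,X^+]$ of length $N_X$ and an edge $Y=[Y^-,Y^+]$ of length $N_Y$. A track of length zero is a single node that serves as both ends. Let $x(s)\in X$ be at distance $s$ from $X^-$, and let $y(t)\in Y$ be at distance $t$ from $Y^-$.

**Anchors.** At each end of $X$ there is a pendant edge of length $\Lambda_X=R-N_X$. At each end of $Y$ there is one of length $\Lambda_Y=R-N_Y$. Each track has two anchors, also when it is a single node.

**Core.** This is the graph of the program, with lengths $\eta\ell_{uv}$.

**Connectors.** Each core node $v$ is joined to each track by two connectors of this form:

```
track end ---lead--- junction ---buffer--- gate ---arm--- v
                         |
                       mirror (pendant edge)
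```

The buffer has length $\varepsilon$. The arm and the mirror have length $A$. The connectors are attached as follows.

- The $X$-connectors of $v$ both start at $X^-$ if $\sigma_v=1$, both at $X^+$ if $\sigma_v=-1$, and one at each end if $\sigma_v=0$. For them, put $\beta=a$.
- The $Y$-connectors of $v$ both start at $Y^+$ if $\tau_v=1$, both at $Y^-$ if $\tau_v=-1$, and one at each end if $\tau_v=0$. For them, put $\beta=a+\alpha_v$.

For $Z\in\{X,Y\}$, a lead at $Z^-$ has length $R-\beta-\varepsilon$, and a lead at $Z^+$ has length $R-\beta-\varepsilon-N_Z$. Since $N+1\le\beta\le A-N-1$, every lead has length in $[R-A,R]$.

The bounds $lb$ and $ub$ interpolate linearly between intervals given at the nodes. A core node $v$ has the interval $2A+\eta I_v$. The others are given in Table 1, where $\chi=1$ except for the connectors of $v_0$. Those have $\chi=1-2\eta\gamma_X$ on the $X$ side and $\chi=1-2\eta\gamma_Y$ on the $Y$ side. In all cases $0\le\chi\le1$.

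**Table 1.** Demand intervals at the nodes outside the core.

| Node | $X$ side | $Y$ side |
|---|---|---|
| Track end or junction | $\{A\}$ | $\{3A\}$ |
| Gate | $[A-\varepsilon,A+\varepsilon]$ | $[3A-\varepsilon,3A+\varepsilon]$ |
| Tip of a mirror | $\{A-\chi A\}$ | $\{3A+\chi A\}$ |
| Tip of an anchor | $\{A+\theta\Lambda_X\}$ | $[3A,\,3A+\Lambda_Y/2]$ |

The construction takes polynomial time. Deleting the track ends, of which there are at most four, leaves the core with pendant trees and some isolated nodes. So the treewidth is at most 7.

Outside the anchors, all bounds lie in $[0,4A]$. No edge is longer than $R$, so every function $w$ with values in $[0,4A]$ satisfies
$$0\le g(p,w)\le\kappa R=R^2/1000\qquad\text{for all }p\in G. \tag{4}$$

The point $x(s)$ covers an initial part of the arm of each $X$-connector. We call its length the *reach* of the connector. The reach is $\beta-s$ for a connector at $X^-$ and $\beta+s$ for one at $X^+$. It lies in $[1,A-1]$, so no path of length at most $R$ from $x(s)$ enters the core.

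Thus $C(x(s))$ consists exactly of $X$, its anchors, the leads and buffers of the $X$-connectors, and initial parts of their arms and mirrors. These parts have lengths $h$ and $h+\varepsilon$ for a connector with reach $h$. The same description holds for $y(t)$. By the attachment rules, for every core node $v$,
$$\text{(sum of its two $Y$-reaches)}-\text{(sum of its two $X$-reaches)}=2\mu_v(s,t). \tag{5}$$

**Lemma 5.** *One can compute in polynomial time a number $c_1$, independent of $\theta$ and with $|c_1|\le R^2/1000$, such that the following holds for $c_0=c_1+\Lambda_Y^2/2-\theta\Lambda_X^2$.*

1. *For each $w\in W^{\rm Lip}$ there is $\pi\in\Pi$ such that, for all $s$ and $t$,*
$$g(y(t),w)-g(x(s),w)\le c_0+2\eta F_\pi(s,t)+\eta/8 .$$
2. *For each $\pi\in\Pi$ there is $w\in W^{\rm LL}$ such that, for all $s$ and $t$,*
$$g(y(t),w)-g(x(s),w)\ge c_0+2\eta F_\pi(s,t)-\eta/8 .$$

**Proof.** We compare scenarios with a reference function $\bar w$, which need not be a scenario. It equals the fixed intensity on tracks, leads and mirrors, and $2A$ on the core. On buffers and anchors it equals $A$ on the $X$ side and $3A$ on the $Y$ side. At distance $z$ from the gate, it equals $A+z$ on an $X$-arm and $3A-z$ on a $Y$-arm.

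The arm and mirror of a $Y$-connector with reach $h$ contribute to $g(y(t),\bar w)$ the amount
$$3Ah-\frac{h^2}2+3A(h+\varepsilon)+\chi\frac{(h+\varepsilon)^2}2=\text{const}+(6A+\varepsilon)h-(1-\chi)\frac{(h+\varepsilon)^2}2 .$$
Since $\sum_v\tau_v=0$, the sum of all $Y$-reaches does not depend on $t$. The last term occurs only for $v_0$, whose reaches are $a\pm t$. Hence $g(y(t),\bar w)=\text{const}-2\eta\gamma_Yt^2$.

For an $X$-connector the corresponding amount is
$$\text{const}+(2A-\varepsilon)h+(1-\chi)\frac{(h+\varepsilon)^2}2 ,$$
and in the same way $g(x(s),\bar w)=\text{const}+2\eta\gamma_Xs^2$. Put $c_1=g(y(0),\bar w)-g(x(0),\bar w)$. Then (4) bounds $|c_1|$, and
$$g(y(t),\bar w)-g(x(s),\bar w)=c_1-2\eta(\gamma_Xs^2+\gamma_Yt^2). \tag{6}$$

Let $w\in W^{\rm Lip}$ and put $\pi_v=(w(v)-2A)/\eta$ for $v\in U$. Then $\pi\in\Pi$. Replacing $\bar w$ by $w$ changes the left-hand side of (6) in three places.

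- *Arms.* The Lipschitz condition at $v$ gives $w\le\bar w+\eta\pi_v$ on the $Y$-arms of $v$ and $w\ge\bar w+\eta\pi_v$ on its $X$-arms. By (5), the change is at most $2\eta\sum_v\mu_v(s,t)\pi_v$.
- *Anchors.* The change is at most $\Lambda_Y^2/2-\theta\Lambda_X^2$.
- *Buffers.* At distance $z$ from the junction, $|w-\bar w|\le z$. The change is therefore at most $4|U|\varepsilon^2/2=\eta/8$ in absolute value.

This proves part 1.

For part 2, give each core node $v$ the value $2A+\eta\pi_v$. Give its gates the values $A+\eta\pi_v$ on the $X$ side and $3A+\eta\pi_v$ on the $Y$ side. Give all other nodes their upper bounds, and interpolate linearly. Since $|\eta\pi_v|\le\varepsilon$ and $\pi\in\Pi$, the bounds are respected and all slopes lie in $[-1,1]$. So $w\in W^{\rm LL}$. The estimates for arms and anchors now hold with equality. $\square$

The next lemma shows that the anchors draw both locations onto the tracks.

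**Lemma 6.** *No point covers parts of both an $X$-anchor and a $Y$-anchor. Let $p$ cover no part of a $Y$-anchor, and let $x$ be a point of $X$ nearest to $p$. Then*
$$g(p,w)\le g(x,w)-d(p,x)\qquad\text{for all }w\in W^{\rm Lip}.$$
*The same holds with $X$ and $Y$ exchanged, provided that $w=ub$ on the $Y$-anchors.*

**Proof.** The lead, buffer and arm of a connector have total length at least $R+1$. So the tracks are more than $2R$ apart, which gives the first statement.

Let $\delta=d(p,x)>0$. Every point is within $R+A+1$ of a track end, and every track end is within $R+A$ of $v_0$. Hence $\delta\le4R$.

Write $\Lambda=\Lambda_X$ and $u=\max\{0,\Lambda-\delta/2\}$. We claim that, on some $X$-anchor, $p$ covers at most the initial part of length $u$.

- If $\delta\ge2N_X$, take an anchor that does not contain $p$, and note that $R-\delta\le\Lambda-\delta/2$.
- If $\delta<2N_X$, then $p$ lies on a lead or anchor at one end of $X$. The other end is at distance $\delta+N_X$ from $p$, because any route avoiding the track contains a whole lead. The anchor at that end is covered up to $\Lambda-\delta$.

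Let $w^\circ$ equal $A$ on the $X$-anchors, $3A$ on the $Y$-anchors, and $w$ elsewhere. By Lemma 1, $g(p,w^\circ)\le g(x,w^\circ)+\kappa\delta$.

The remainder $w-w^\circ$ equals $\theta z$ at distance $z$ along an $X$-anchor. The point $x$ covers both these anchors, and $p$ covers nothing of the remainder elsewhere. Since $\Lambda\ge R/2\ge\delta/8$, the point $p$ misses at least
$$\theta\,\frac{\Lambda^2-u^2}{2}\ \ge\ \frac13\min\Big\{\frac\delta2,\Lambda\Big\}\frac\Lambda2\ \ge\ \frac{R\delta}{96}\ \ge\ (\kappa+1)\delta .$$
This proves the inequality. The argument for $Y$ is the same, with $\frac12$ in place of $\theta$. $\square$

**Proposition 1.** *Let $\mathcal W$ be any Lipschitz class, and let $\Phi(s)=\max_{0\le t\le N_Y}F(s,t)$.*

1. *Let $\theta=\frac13$. Then every optimal location lies on $X$, and*
$$|r(x(s))-c_0-2\eta\Phi(s)|\le\eta/8. \tag{7}$$
*Moreover, for each $w\in W^{\rm Lip}$ there is $\pi\in\Pi$ such that, for all $s$,*
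$$r(x(s);w)\le c_0+2\eta\max_{0\le t\le N_Y}F_\pi(s,t)+\eta/8. \tag{8}$$
2. *Let $N_X=0$ and $\theta=(c_1+\Lambda_Y^2/2)/R^2$. Then $\theta\in[\frac13,1]$. If $\Phi(0)\le-\frac1{16}$, then $r^*=0$. If $\Phi(0)>\frac1{16}$, then $r^*>0$.*

**Proof.** Both $\Lambda_X^2$ and $\Lambda_Y^2$ lie in $[0.99R^2,R^2]$. We begin with two remarks that hold for all $\theta\in[\frac13,1]$.

(a) Given $w\in W^{\rm Lip}$, obtain $w^+\in W^{\rm Lip}$ by raising it to $ub$ on the $Y$-anchors. A point $x\in X$ does not cover these anchors, so $r(x;w)\le r(x;w^+)$. By Lemma 6, $g(\cdot,w^+)$ attains its maximum on $X\cup Y$.

(b) Let $p\notin X$. If $p$ covers no part of a $Y$-anchor, Lemma 6 gives $r(p)>r(x)$ for some $x\in X$. Otherwise, $p$ covers no part of an $X$-anchor. Take a scenario from Lemma 5(2) and lower it to $lb$ on the $Y$-anchors, which keeps it in $W^{\rm LL}$. Comparing $p$ with a point of $X$ and using (4), we get
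$$r(p)\ge\theta\Lambda_X^2-R^2/1000>0.3R^2 .$$

For part 1, let $x\in X$. By (4), the difference $g(y,w^+)-g(x,w^+)$ is at most $R^2/1000$ for $y\in X$. For $y\in Y$ it is within $R^2/1000$ of $\Lambda_Y^2/2-\Lambda_X^2/3$, and so lies between $0.1R^2$ and $0.2R^2$. Hence the maximum in (a) is attained on $Y$, and $r(x)\le0.2R^2$. By (b), all optimal locations lie on $X$. Lemma 5(1), applied to $w^+$, gives (8) and the upper estimate in (7). Lemma 5(2) gives the lower estimate.

For part 2, the bound on $c_1$ shows that $\theta\in[\frac13,1]$, and this choice makes $c_0=0$. By (a) and Lemma 5,
$$2\eta\Phi(0)-\eta/8\ \le\ r(x(0))\ \le\ \max\{0,\ 2\eta\Phi(0)+\eta/8\}.$$
By (b), all other points have positive maximal regret. Since $r$ attains its minimum, the claim follows. $\square$

### 4.3 An exponential example

**Example 1.** Apply the construction to $F(s,t)=4b_1(s)$, with $N=N_X=2^k$, $N_Y=0$ and $\theta=\frac13$. The network has $m=\Theta(k)$ edges, and its data have $O(k)$ bits each.

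**Theorem 2.** *In Example 1, the following holds for every Lipschitz class $\mathcal W$.*

1. *The function $r$ has at least $2^k-1$ local minima that lie in different components of one sublevel set.*
2. *If $\mathcal S\subseteq\mathcal W$ is finite and $\min_{x\in G}\max_{w\in\mathcal S}r(x;w)=r^*$, then $|\mathcal S|>2^{k-1}$.*

**Proof.** By (7), $r(x(s))\le c_0+\eta/8$ at integers $s$, and $r(x(s))\ge c_0+15\eta/8$ halfway between them. So each interval $(j-\frac12,j+\frac12)$, for $1\le j<2^k$, contains a local minimum, and these lie in different components of $\{r\le c_0+\eta\}$.

For part 2, (7) gives $r^*\ge c_0-\eta/8$. For each even $s\in[0,N]$, choose $w\in\mathcal S$ with $r(x(s);w)\ge r^*$. By (8), the vector $\pi$ belonging to $w$ has $F_\pi(s,0)\ge-\frac18$.

Now $F_\pi(\cdot,0)$ is a quadratic with leading coefficient $-4$, and $F_\pi\le F\le1$ on $[0,N]$. If the same $w$ were chosen for two even integers, $F_\pi$ would be at least $4-\frac18$ at their midpoint, which is impossible. Hence the $2^{k-1}+1$ chosen scenarios are distinct. $\square$

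In particular, a method that adds scenarios one at a time, until the restricted problem has value $r^*$, needs $2^{\Omega(m)}$ iterations on this example, however it selects them.

### 4.4 Complexity

Let $\varphi$ be a 3-CNF formula in $k$ variables, of which the first $k_0$ are called *outer*. Let $n_1,\dots,n_k$ be the first $k$ primes, and put $Q=n_1\cdots n_{k_0}$ and $N=n_1\cdots n_k$.

An integer $z$ encodes the assignment in which variable $i$ is true exactly when $n_i$ divides $z$. Every assignment is encoded by an integer in $[0,N]$. We call $z$ *blocking* if the values it gives to the outer variables cannot be extended to an assignment satisfying $\varphi$.

**Lemma 7.** *One can compute in polynomial time a bump sum $F$ such that $\Phi(s)=\max_{0\le t\le N}F(s,t)$ has the following properties for $s\in[0,N]$.*

1. *If $s$ is a blocking integer, then $\Phi(s)\le-\frac38$.*
2. *If an integer nearest to $s$ is not blocking, then $\Phi(s)\ge\frac38$.*

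**Proof.** For an integer $z$, let $f_j(z)=0$ if its assignment satisfies clause $j$, and $f_j(z)=-1$ otherwise. This function has period $P_j$, the product of the at most three primes of the clause. Note that $P_j$ is polynomial in $k$. Put $f=\sum_jf_j$.

Write $\Delta\psi(z)=\psi(z+1)-2\psi(z)+\psi(z-1)$. For integers $z$ and $P\ge2$, $\Delta b_P(z)$ equals $2P-2$ if $P$ divides $z$, and $-2$ otherwise. Summing by parts over one period gives, for integer $z$,
$$\sum_{i=0}^{P_j-1}\Delta f_j(i)\,b_{P_j}(z-i)=\sum_{i=0}^{P_j-1}f_j(i)\,\Delta b_{P_j}(z-i)=2P_jf_j(z)+\text{const}.$$
Also, $\sum_{i=0}^{P_j-1}b_{P_j}(z-i)$ is constant on the integers.

Put $\omega_{ji}=(\Delta f_j(i)+3)/(2P_j)$, which is positive, and $\Omega=\sum_{j,i}\omega_{ji}$. For a computable constant $\omega_0$, the function
$$F_0(s,t)=\omega_0+\sum_{j,i}\omega_{ji}\,b_{P_j}(s+t-i)+\Omega\,b_1(s-t)$$
equals $f(s+t)$ at all integer points. The last term vanishes at these points, and its weight makes $F_0$ a bump sum.

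Since $b_P$ is $P$-Lipschitz, $F_0$ is $K$-Lipschitz in each variable, where $K=\Omega+\sum_{j,i}\omega_{ji}P_j$. Define the bump sum
$$F(s,t)=\frac38+F_0(s,t)+2K\,b_1(s)+K^2\Big(b_Q\big(t+\tfrac Q2\big)-\frac{Q^2}4\Big).$$
The last term equals $-K^2\operatorname{dist}(t,Q\mathbb Z)^2$, and $2Kb_1(s)\ge K\operatorname{dist}(s,\mathbb Z)$.

Let $s$ be a blocking integer. Given $t$, let $t'$ be a nearest multiple of $Q$ and put $\delta=|t-t'|$. The integers $s$ and $s+t'$ give the outer variables the same values, so $f(s+t')\le-1$. Therefore
$$F(s,t)\le\tfrac38-1+K\delta-K^2\delta^2\le-\tfrac38 .$$

Now let $s'$ be an integer nearest to $s$ that is not blocking. By the Chinese remainder theorem, some multiple $t\in[0,N]$ of $Q$ has $f(s'+t)=0$. Then
$$F(s,t)\ge\tfrac38-K|s-s'|+K|s-s'|=\tfrac38 .\qquad\square$$

**Theorem 3.** *For every Lipschitz class, the decision version of the single-facility (MMR-EMCLP) is $\Sigma_2^p$-hard, even if $L=1$, the bounds are continuous and $G$ has treewidth at most 7. For $W^{\rm LL}$ it is $\Sigma_2^p$-complete.*

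**Proof.** By Fact A.2, it is $\Sigma_2^p$-hard to decide whether a blocking integer exists. Build the network for the function of Lemma 7, with $N_X=N_Y=N$ and $\theta=\frac13$. By Proposition 1(1), $r^*\le c_0-5\eta/8$ if a blocking integer exists, and $r^*\ge c_0+5\eta/8$ otherwise. Taking $\rho=c_0$ proves hardness.

For membership, consider any instance with $\mathcal W=W^{\rm LL}$. Then $r(x)$ is the maximum of $r(x;w)$ over the finitely many vertices $w$ of this polytope, all of which have polynomial encoding size. By Lemma 2, for rational $w$ the number $\max_yg(y,w)$ is rational and computable in polynomial time. So, for each vertex $w$ and each partition edge, $r(\cdot;w)-\rho$ is a polynomial of degree at most two with coefficients of polynomial size.

Suppose that the closed set $\{r\le\rho\}$ meets a partition edge. Its first point on that partition edge is either an end or a root of one of these polynomials that is not identically zero. This point has a description of polynomial size as an algebraic number of degree at most two.

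Hence $r^*\le\rho$ holds exactly when there exists such a point $x$ with $r(x;w)\le\rho$ for all rational $w\in W^{\rm LL}$ within the size bound for vertices. Each such inequality can be checked in polynomial time. $\square$

**Observation 1.** Finding an optimal location is hard even without its value. If a blocking integer exists, then every integer nearest to an optimal position $s$ is blocking, by (7) and Lemma 7. One satisfiability query checks whether an integer is blocking. So a polynomial algorithm that finds an optimal location, even with an NP oracle, would imply $\Sigma_2^p={\rm P}^{\rm NP}$.

**Theorem 4.** *For every Lipschitz class, and under the restrictions of Theorem 3, deciding whether $r^*=0$ is coNP-hard. Unless P = NP, no polynomial algorithm approximates the value $r^*$ within any multiplicative factor.*

**Proof.** Take $k_0=0$, so that $0$ is blocking exactly when $\varphi$ is unsatisfiable. Build the network for the function of Lemma 7, with $N_X=0$, $N_Y=N$ and $\theta$ as in Proposition 1(2). Then $r^*=0$ exactly when $\varphi$ is unsatisfiable. A multiplicative approximation would distinguish zero from positive values. $\square$

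**Observation 2.** The hardness concerns differences that are very small compared with the total demand $M=\int_Gub$. For $W^{\rm LL}$, a small additive error is easy to achieve. Divide each partition edge into $j$ equal parts. Within one part, each of the at most six ends in Lemma 2 moves by at most $\ell_e/j$. On $e$ we have $ub\le(2/\ell_e)\int_eub$, so $g(\cdot,w)$ changes by at most $12M/j$. Restrict both $x$ and $y$ to the division points and solve one linear program for each pair. This gives a location with $r(x)\le r^*+24M/j$, in time polynomial in $j$ and the input size.

## 5 Conclusions and Outlook

The polynomial solvability of the linear case in [3] survives continuity at the nodes, and it survives a bound on the slopes. The two requirements together make the problem $\Sigma_2^p$-complete, although only one facility is located and every single scenario is easy. Admitting further Lipschitz realisations does not remove the hardness, and exponentially many scenarios can be needed to determine the optimal value.

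Three questions remain. The first is the complexity on trees and on planar networks, which lie outside both Theorem 1 and Theorem 3. The second is whether the problem stays hard for data encoded in unary. The third is the best approximation ratio for the location itself, since Theorem 4 concerns only the value $r^*$.

## Appendix A Technical Notes

**Fact A.1** ([4]). Given finitely many rational polynomials of degree at most two in two variables, the sign vectors that they realise on $\mathbb R^2$ are polynomially many and can be listed in polynomial time.

**Fact A.2** ([7, 16]). The class $\Sigma_2^p$ consists of the problems expressible as "there exists $u$ such that, for all $v$, a polynomial-time test accepts", where $u$ and $v$ have polynomial length. The following problem is $\Sigma_2^p$-complete: given a 3-CNF formula and a subset of its variables, decide whether some assignment of that subset has no satisfying extension.

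**Fact A.3** ([8]). The vertices of a polytope given by rational inequalities have polynomial encoding size. A rational linear program can be solved in polynomial time, and an optimal vertex can be found when the feasible set is a non-empty polytope.
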